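# The Price of Alignment in Joint Transmission with Indivisible Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coordinated Multi-Point (CoMP) with Joint Transmission (JT), two Base Stations (BSs) serving the same packet must use identical scheduled blocks. Grebla, Birand, van de Ven, and Zussman showed that this alignment costs nothing on bipartite backhaul graphs, where scheduling reduces to a knapsack problem. On general graphs their guarantees decay with the maximum degree. We study the *price of alignment*, the fraction of the knapsack optimum that is lost when packets may occupy several blocks and cannot be split between subframes. We prove that its worst-case value is exactly $1/3$ for every number $S\ge2$ of blocks. The upper bound is an all-or-nothing counterpart of Shannon's edge coloring theorem: the parallel classes of a multigraph of maximum degree at most $S$ can be divided into three sets, any two of which are together $S$-edge-colorable. We then consider backhaul graphs of odd girth $g$, where the worst-case price for single-block packets is $1/g$. For large $S$, we construct triangle-free networks whose price approaches $1/4$, and networks whose price is $(2-o(1))/g$ as $g$ grows. We give upper bounds of $(1+\ln\Gamma)/g$ for packets of at most $\Gamma$ blocks, and $O(\log g/g)$ for arbitrary packets if one spare block is available.

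**Keywords:** Coordinated Multi-Point (CoMP), Joint Transmission, Approximation Algorithms, Edge Coloring, Lower Bounds.

## I. Introduction

Joint Transmission (JT) improves reception at the edge of a cell by letting two Base Stations (BSs) send the same packet simultaneously. The gain comes with a constraint: both BSs must place the packet in the same scheduled blocks. A set of packets may therefore fit within the capacity of every BS and still be impossible to schedule.

Grebla et al. [1] formalized this as the OFDMA Joint Scheduling (OJS) problem. Their framework selects packets by solving a Multidimensional Multiple-choice Knapsack (MMK) problem, and assigns blocks by edge coloring. If the backhaul graph $G_J$ is bipartite, every selection can be colored, so an $\alpha$-approximation for MMK gives an $\alpha$-approximation for OJS. For general graphs they obtain ratios $2\alpha/(3\Delta(G_J))$ and $\alpha/\Delta(G_J)$ by solving MMK on small subnetworks.

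We ask how far the knapsack approach can be pushed beyond bipartite graphs. We work in the model of [1, Appendix B], where a packet occupies a number of blocks that depends on its length and its Modulation and Coding Scheme (MCS). A packet yields utility only if it receives all of these blocks. The classical remedy of using extra colors and discarding the least valuable ones then fails, since a few discarded colors may touch every packet.

We first consider general backhaul graphs. We show that the transmissions of any knapsack solution can be divided into three classes such that discarding any one class leaves a feasible schedule. An $\alpha$-approximation for MMK on the whole network thus yields a $2\alpha/3$-approximation for OJS. Relative to the knapsack optimum, the constant $2/3$ cannot be improved.

We then consider graphs whose shortest odd cycle has length $g$. For single-block packets the worst-case loss is $1/g$, attained by the cycle itself [5]. The result above matches this value at $g=3$, which suggests that indivisibility never matters. We show that it does matter for every odd $g\ge5$, provided the number of blocks is large. The loss can approach $1/4$ at $g=5$, and asymptotically it can be twice that of the cycle.

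The main contributions of this paper are: (i) the exact price of alignment on general graphs, with a polynomial-time repair algorithm that attains it; (ii) a construction that separates indivisible from single-block packets, together with upper bounds in terms of the odd girth. The bounds in (ii) do not match.

Section II discusses related work, and Sections III and IV give the model and the problem. Section V treats general graphs, and Section VI treats graphs without short odd cycles. Section VII concludes. Proofs are in Appendix A.

## II. Related Work

Besides the results above, [1] obtains ratio $\alpha$ for planar series-parallel graphs by adding exponentially many knapsack constraints. Two simple observations go further. Keeping a large cut of a knapsack solution retains half of its utility. If $G_J$ is 4-colorable, the three ways of pairing up the colors give three cuts, one of which retains two thirds. To our knowledge, no constant above $1/2$ was known for repairing solutions with indivisible packets on general graphs.

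With single-block packets, OJS is essentially the maximum $S$-edge-colorable subgraph problem. Feige, Ofek, and Wieder [3] approach it by selecting a subgraph of bounded degree and coloring most of it, using Shannon's theorem [2] among other tools; see also [4]. Mkrtchyan and Steffen [5] associate edge-disjoint odd cycles with the uncolored edges, and deduce that at most a $1/g$ fraction of the edges is lost. All these works delete individual edges, whereas we must delete whole packets. Our Lemma 4 is an algorithmic form of the result of [5]. Our Lemma 1 is the standard fan argument of Vizing (see [6], [7]).

Without alignment, the selection problem is a version of demand matching [9], [10], which is APX-hard. We treat the selection as a black box. Our lower bounds concern the gap between the two optima, and are not computational hardness results.

Section VI-C combines the Goldberg–Seymour theorem [8] with known decomposition techniques. These are Gomory–Hu trees [11], applied to odd cuts by Padberg and Rao [12], periodic deletion of layers [13], and balls of random radius [14].

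## III. Network Model

There are $B$ BSs, each with $S$ scheduled blocks in a subframe, connected by a backhaul graph $G_J$. A packet is either single-transmitted by one BS, forwarded over a backhaul link, or, if already forwarded, joint-transmitted by the two ends of that link. Each option available to a packet, including each MCS, has a nonnegative utility and a size. The size of a wireless transmission is a number of blocks, which need not be contiguous.

A *selection* chooses at most one option per packet. It must respect the capacity of each backhaul link and place a total size of at most $S$ on each BS. The MMK problem is to find a selection of maximum utility. The OJS problem also requires an assignment of blocks in which no BS uses a block twice and each joint transmission uses the same blocks at both ends.

As in [1], we represent a selection by its *scheduled blocks graph*. A joint transmission of size $k$ contributes $k$ parallel edges between its two BSs. A single transmission of size $k$ contributes $k$ parallel edges between its BS and a dummy vertex private to that BS. The selection is feasible for OJS exactly when this multigraph is $S$-edge-colorable [1, Lemma 2]. Its maximum degree is at most $S$, and each of its odd cycles follows an odd cycle of $G_J$.

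Throughout, $H$ denotes a loopless multigraph of maximum degree at most $S$, and $d(v)$ denotes the degree of $v$. The *odd girth* is the length of a shortest odd cycle.

**Definition 1.** The *bundle* $uv$ is the set of all edges between adjacent vertices $u$ and $v$. Its size is denoted $m(uv)$.

All edges of a transmission lie in one bundle, so deleting whole bundles never splits a packet.

## IV. The Price of Alignment Problem

Let $\mathrm{OPT}_{\rm MMK}(S)>0$ and $\mathrm{OPT}_{\rm OJS}(S)$ be the optimal utilities of an instance with $S$ blocks.

**Definition 2.** The *price of alignment* of an instance, and its price *with one spare block*, are
$$\pi=1-\frac{\mathrm{OPT}_{\rm OJS}(S)}{\mathrm{OPT}_{\rm MMK}(S)},\qquad \pi^+=1-\frac{\mathrm{OPT}_{\rm OJS}(S+1)}{\mathrm{OPT}_{\rm MMK}(S)}.$$

No method for repairing knapsack solutions can guarantee a loss below $\pi$. Two small examples give the first limits.

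**Proposition 1.**

(a) If $S\ge2$ and $G_J$ contains a triangle, some instance on $G_J$ has $\pi=1/3$. Its three packets cannot all be served with fewer than $\lfloor3S/2\rfloor$ blocks.

(b) An algorithm whose scheduled blocks graph is always bipartite cannot guarantee a constant ratio above $1/2$ for OJS.

Both general algorithms of [1] produce bipartite graphs. By (b), reaching the limit in (a) requires a different coloring step. Table I summarizes our bounds, with $\mathcal H_\Gamma=1+\frac12+\dots+\frac1\Gamma\le1+\ln\Gamma$.

**Table I. Bounds on the worst-case price of alignment.**

| $G_J$ | Setting | Lower bound | Upper bound |
|---|---|---|---|
| any | each $S\ge2$ | $1/3$ | $1/3$ |
| odd girth $g$ | single-block packets, essentially [5] | $1/g$ | $1/g$ |
| odd girth $g$ | large fixed $S$, large $g$ | $(2-\epsilon)/g$ | $\mathcal H_S/g$ |
| odd girth $g$ | unrestricted $S$, one spare block | $(2-o(1))/g$ | $(4+o(1))\ln g/g$ |

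## V. General Graphs – A Tight Algorithm

Algorithm TRI divides the bundles into three classes. The first is a matching of large bundles. The other two are defined by a cut that contains this matching.

**Algorithm TRI** (based on a matching and a cut)

1. Scan the bundles in non-increasing order of size. Add a bundle to $M$ if it shares no vertex with a bundle already in $M$.
2. Place the vertices on two sides, with the ends of each bundle of $M$ on opposite sides.
3. While there is $uv\in M$ such that more than half of the edges of $H-M$ touching $u$ or $v$ do not cross the cut, exchange the sides of $u$ and $v$.
4. Return $M$, the set $C$ of other bundles that cross the cut, and the set $N$ of bundles that do not cross it.

Each exchange increases the number of edges in the cut, so there are at most $|E(H)|$ exchanges. The multigraph $M\cup C$ is bipartite. The other two unions are handled by the following lemmas.

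**Lemma 1** (Vizing). Suppose that every neighbor $z$ of a vertex $x$ satisfies $d(z)+m(xz)\le S$. Then an $S$-edge-coloring of $H-x$ can be transformed into one of $H$ in polynomial time.

**Lemma 2.** The multigraph $C\cup N$ can be $S$-edge-colored in polynomial time.

**Lemma 3.** Every $S$-edge-coloring of $N$ extends to $M\cup N$.

The following theorem is the main result of this section.

**Theorem 1.** Let $H$ be a loopless multigraph of maximum degree at most $S$. Its bundles can be partitioned into three classes, some possibly empty, such that the union of any two classes is $S$-edge-colorable. The partition and the three colorings can be found in time polynomial in $S$ and the size of $H$.

The partition does not depend on the utilities. In particular, three subframes can carry every wireless transmission of a selection twice. For a single subframe, we discard the class of least utility.

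**Theorem 2.** On any backhaul graph, every selection can be reduced in polynomial time to a feasible OJS schedule that retains at least $2/3$ of its utility. Consequently:

(a) for every $S\ge2$, the largest value of $\pi$ is exactly $1/3$;

(b) an $\alpha$-approximation algorithm for MMK on the whole network yields a $2\alpha/3$-approximation algorithm for OJS.

Part (b) calls the MMK algorithm once on the whole network, as the bipartite algorithm of [1] does. This call can be more expensive than the calls on edges and stars made by the general algorithms of [1].

## VI. Graphs without Short Odd Cycles

### A. Lower Bound

Our construction has many odd cycles that share long paths. Each cycle must lose a packet. Deleting a shared packet repairs many cycles, but choosing the shared packets is a vertex cover problem on an expander.

Let $g$ and $b$ be odd, with $1\le b\le g-4$ and $b\equiv g\pmod4$. Then $L=(g-b)/2$ is even and positive. Let $F$ be a $D$-regular simple graph with $n$ vertices and girth at least $g/b$. Let $\tau\ge1$ be an integer, let $S\ge\tau nD$, and let $a>0$.

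The network consists of the vertices of $F$, a *hub*, and the following internally disjoint paths. Each link carries one joint packet with a single MCS.

- Each vertex of $F$ is joined to the hub by an *arm* of $L$ links. Starting at the hub, the packet sizes alternate $\tau D,\ S-\tau D,\dots,\tau D,\ S-\tau D$. Each packet has utility $a/n$.
- Each edge of $F$ is replaced by a *bridge* of $b$ links. The packet sizes alternate $\tau,\ S-\tau,\dots,\tau$. Each packet has utility $1/|E(F)|$.

Taking $F$ to be a Ramanujan graph gives the following.

**Theorem 3.** For every $\epsilon\in(0,1)$ and integer $\ell\ge3$ there is an $S_0$ with the following property. Let $g,b$ be as above, with $g/b\le\ell$. For every $S\ge S_0$, some instance with a single MCS and a backhaul graph of girth $g$ has
$$\pi\ \ge\ (1-\epsilon)\,\frac{4}{\big(\sqrt b+\sqrt{2g-b}\,\big)^2}.\tag{1}$$
For every $S\ge gS_0$, some such instance satisfies the same bound with $\pi^+$ in place of $\pi$.

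Since $b\ne g$, the denominator in (1) is less than $4g$. Hence the price can exceed $1/g$ for every odd $g\ge5$. For $g=5$ and $b=1$, the bound is $(1-\epsilon)/4$. For $b\in\{1,3\}$ and $g\to\infty$, it is $(1-\epsilon)(2-o(1))/g$.

The factor 2 does not require $S$ to grow with $g$. Fix a small $\delta>0$, and take the least admissible $b\ge\delta g$. Then $\ell$ depends only on $\delta$, and $g$ times the bound tends to $4(1-\epsilon)/(\sqrt\delta+\sqrt{2-\delta})^2$. This is arbitrarily close to 2.

### B. Upper Bound for Bounded Packet Sizes

**Lemma 4** (cf. [5, Theorem 3]). One can find in polynomial time edge-disjoint odd cycles of $H$ with the following property. For every edge set $R$ that meets all of them, $H-R$ can be $S$-edge-colored in polynomial time.

A packet of size $\Gamma$ meets at most $\Gamma$ of these cycles, so choosing which packets to discard is a set cover problem with small sets.

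**Theorem 4.** Suppose that $G_J$ has odd girth at least $g$, and that every transmission uses at most $\Gamma$ blocks. Then every selection can be reduced in polynomial time to a feasible OJS schedule that loses at most a fraction $\mathcal H_\Gamma/g$ of its utility. In particular, $\pi\le\mathcal H_S/g$.

### C. Upper Bound with One Spare Block

Theorem 4 weakens as packets grow. We now give a bound that is independent of the packet sizes, of $S$, and of the size of the network.

A set $U$ of odd size is *overfull* in a multigraph if it spans more than $S(|U|-1)/2$ edges. By the Goldberg–Seymour theorem [8], a loopless multigraph with maximum degree at most $S$ and no overfull set is $(S+1)$-edge-colorable. It therefore suffices to destroy all overfull sets.

Form $H^+$ by adding a vertex $r$ and joining it to each $v$ by $S-d(v)$ edges. Let $T$ be a Gomory–Hu tree of $H^+$, rooted at $r$. This is a tree on $V(H^+)$ such that, for each tree edge $uv$, the two components of $T-uv$ form a minimum $u$–$v$ cut of $H^+$ [11]. This one tree describes the overfull sets that remain after any deletion.

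**Lemma 5.** Let $H'$ be obtained from $H$ by deleting edges, and let $U$ be an inclusion-minimal overfull set of $H'$. Then $H'[U]$ is connected and non-bipartite, and $U$ induces a subtree of $T$.

Let $g\ge5$ be odd, and put $\rho=(g-3)/2$ and $p=2\ln g/\rho$. The algorithm below is used when $p<1$.

**Algorithm BALL** (based on the tree $T$)

1. Choose $i$ uniformly from $\{0,\dots,g-1\}$. Mark the vertices of $H$ whose depth in $T$ is $i$ modulo $g$, and delete all bundles touching them.
2. For each unmarked $w\ne r$, let $X_w$ consist of $w$ and those descendants whose tree path from $w$ contains no marked vertex.
3. Scan the unmarked vertices $w\neq r$ in order of increasing depth. If $w$ is unclaimed, let $Y$ be the set of unclaimed vertices of $X_w$, and do the following.
   - Start with the ball $\{w\}$. Repeat at most $\rho$ times: with probability $p$ stop, and otherwise add to the ball all its neighbors in $H[Y]$.
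   - Delete all bundles between the ball and the rest of $Y$, and claim the vertices of the ball.

**Theorem 5.** If $G_J$ has odd girth at least $g$, where $g\ge5$ is odd, then
$$\pi^+\le\frac{4\ln g}{g-3}+\frac3g.$$

## VII. Conclusions

We determined how much of a knapsack solution survives alignment when packets are indivisible. On general backhaul graphs the answer is exactly two thirds, regardless of the degree. On graphs of large odd girth, indivisibility can nearly double the loss.

Two questions remain open. For triangle-free graphs, the worst-case price over all $S$ lies between $1/4$ and $1/3$. For large odd girth, we do not know whether $\pi=O(1/g)$ holds uniformly in $S$, or whether the constant 2 is best possible.

## Appendix A. Proofs

**Proof (Proposition 1).** (a) Put joint packets of unit utility and sizes $\lceil S/2\rceil,\lfloor S/2\rfloor,\lfloor S/2\rfloor$ on the three links. All three form a selection, and any two can be scheduled. Since any two share a BS, serving all three takes $\lfloor3S/2\rfloor>S$ distinct blocks.

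(b) Let $G_J$ be complete, with $B$ even and $S=B-1$. Put one joint packet of unit size and utility on each link. This graph is $S$-edge-colorable, so the optimum is $B(B-1)/2$. A bipartite subgraph has at most $B^2/4$ edges, and the ratio tends to $1/2$. ∎

**Proof (Lemma 1).** We color the edges at $x$ one at a time. Let $e_1=xy_1$ be uncolored. A *fan* is a sequence of distinct edges $e_i=xy_i$, $1\le i\le q$, in which each $e_i$ with $i>1$ has a color missing at some $y_j$ with $j<i$. Take a maximal fan and let $Z=\{y_1,\dots,y_q\}$.

*Case 1: a color is missing at both $x$ and some $y_i$.* Recolor $e_i$ with it. The old color of $e_i$ is missing at some $y_j$ with $j<i$, so give it to $e_j$. Continue until $e_1$ is colored. The colors assigned are distinct, and each was missing at the vertex $y_j$ that receives it, so the coloring is proper.

*Case 2: Case 1 fails, and a color $\delta$ is missing at two vertices of $Z$.* Let $\gamma$ be missing at $x$. Choose the least $i$ such that $y_i$ misses $\delta$ and is not an end of the $(\gamma,\delta)$-alternating path from $x$. Exchange the colors on the alternating path from $y_i$, which avoids $x$. If its other end lies in $Z$, that end missed $\delta$, so it is not among $y_1,\dots,y_{i-1}$. Hence $e_1,\dots,e_i$ is still a fan. Now $\gamma$ is missing at $x$ and $y_i$, and we proceed as in Case 1.

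Suppose neither case applies. The sets of colors missing at the vertices of $Z$ are disjoint, and all these colors appear at $x$. By maximality they appear on $e_2,\dots,e_q$. Each $z$ misses at least $S-d(z)\ge m(xz)$ colors, so $q-1\ge\sum_{z\in Z}m(xz)\ge q$, a contradiction. ∎

**Proof (Lemma 2).** Let $s(v)$ be the size of the bundle of $M$ at $v$, or $0$ if there is none. The degree of $v$ in $C\cup N=H-M$ is at most $S-s(v)$. A bundle $xz\notin M$ was rejected because it touches a bundle of $M$ that is at least as large. Thus
$$m(xz)\le\max\{s(x),s(z)\}.$$
Build $H-M$ by adding vertices in non-increasing order of $s$. When $x$ is added, each neighbor $z$ already present has $s(z)\ge s(x)$, and so $m(xz)\le s(z)$. Its current degree plus $m(xz)$ is therefore at most $S$. Lemma 1 extends the coloring to $x$. ∎

**Proof (Lemma 3).** Let $uv\in M$. At most $2(S-m(uv))$ edges of $H-M$ touch $u$ or $v$. When step 3 ends, at most half of them lie in $N$. Hence at least $m(uv)$ colors are missing at both $u$ and $v$, and we use them on the bundle $uv$. The bundles of $M$ share no vertex, so these choices do not conflict. ∎

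**Proof (Theorem 1).** Run Algorithm TRI. The multigraph $M\cup C$ is bipartite with maximum degree at most $S$, so König's theorem colors it in polynomial time. Lemma 2 colors $C\cup N$. Restricting that coloring to $N$ and applying Lemma 3 colors $M\cup N$. ∎

**Proof (Theorem 2).** Apply Theorem 1 to the scheduled blocks graph. Every wireless transmission belongs to exactly one class. Discard the class of least utility, and keep all other transmissions and all forwarding decisions. The result is feasible and loses at most a third of the utility. Part (a) follows with Proposition 1(a). Part (b) follows from $\mathrm{OPT}_{\rm MMK}(S)\ge\mathrm{OPT}_{\rm OJS}(S)$. ∎

**Proof (Theorem 3).** We use the following consequence of [15]. For every prime $q\equiv1\pmod4$, there are $(q+1)$-regular simple graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt q$. Choose $q$ so that $\theta=2\sqrt q/(q+1)\le\epsilon/\sqrt\ell$. Let $F$ be such a graph of girth at least $\ell$, with $n$ vertices and degree $D=q+1$. Put $S_0=nD$. Use the construction of Section VI-A, with $\tau=1$ for $\pi$ and $\tau=g$ for $\pi^+$.

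*Girth.* A cycle through the hub contains two arms and at least one bridge, so its length is at least $2L+b=g$, and this length occurs. Any other cycle has length at least $b\ell\ge g$.

*The knapsack optimum.* The load is $\tau nD\le S$ at the hub and exactly $S$ at every other BS. All packets thus form a selection, of utility $La+b$.

*Forced losses.* For an edge of $F$, consider the cycle formed by its bridge and the arms of its two ends. It has $g$ BSs, so each block index can be used on at most $(g-1)/2$ of its links. Its packets have total size
$$LS+\frac{b-1}2S+\tau=\frac{g-1}2S+\tau.$$
They cannot all be served with $S$ blocks. If $\tau=g$, they cannot all be served with $S+1$ blocks either.

Fix a feasible schedule. Let $X\subseteq V(F)$ be the set of vertices whose arms are fully served, and put $x=|X|/n$. The other arms lose utility at least $a(1-x)$ in total. Every edge of $F[X]$ loses a packet on its bridge.

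The indicator vector of $X$ is the sum of the constant vector $x\mathbf 1$ and an orthogonal vector of squared norm $x(1-x)n$. The eigenvalue bound gives
$$2|E(F[X])|\ge Dx^2n-\theta D\,x(1-x)n.$$
Since $2|E(F)|=Dn$, the utility lost is at least
$$a(1-x)+x^2-\frac\theta4\ \ge\ a-\frac{a^2}4-\frac\theta4.$$

*Choice of $a$.* Put $t=\sqrt{(2g-b)/b}$ and $a=4/(1+t)$. Then $1<t\le\sqrt{2\ell}$ and $L=b(t^2-1)/4$. Therefore
$$La+b=bt,\qquad a-\frac{a^2}4=\frac{4t}{(1+t)^2}\ge\frac1t.$$
Also $\theta/4\le\epsilon/t$. The fraction lost is thus at least $4(1-\epsilon)/\big(b(1+t)^2\big)$, which is (1). ∎

**Proof (Lemma 4).** Give each end of each edge a color from $\{1,\dots,S\}$, using distinct colors at each vertex. Call an edge *mixed* if its two ends have different colors. We reduce the number of mixed edges by two operations.

Let $e=uv$ be mixed, with color $\gamma$ at $u$ and $\delta$ at $v$. Starting from $u_1=u$, follow the maximal path $u_1,\dots,u_k$ of non-mixed edges colored $\delta,\gamma,\delta,\dots$.

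If $u_k\ne v$, interchange $\gamma$ and $\delta$ at each of $u_1,\dots,u_k$. The path edges stay non-mixed, and $e$ becomes non-mixed. At most one other edge is affected, at $u_k$, and it was already mixed. This is the first operation.

If $u_k=v$, the path ends with color $\gamma$ and forms an odd cycle $C_e$ with $e$. At each vertex of $C_e$, the ends colored $\gamma$ and $\delta$ both belong to $C_e$. We can *move* $e$ to any edge $u_ju_{j+1}$ by interchanging $\gamma$ and $\delta$ at $u_1,\dots,u_j$. That edge becomes mixed in place of $e$, and only edge ends of $C_e$ are recolored.

Now suppose that every mixed edge has such a cycle, and that $C_e$ and $C_f$ share an edge, where $e\neq f$. Shared edges are non-mixed. The two cycles cannot use the same pair of colors, since they would then coincide. So they have exactly one common color $\kappa$. Let $h=u_ju_{j+1}$ be the first shared edge along the path of $e$. None of $u_1,\dots,u_{j-1}$ lies on $C_f$, since the end colored $\kappa$ at such a vertex would belong to an earlier shared edge.

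Move $e$ to $h$. The only edge end of $C_f$ that changes color is the end of $h$ at $u_j$. One of the two paths of $C_f-f-h$ runs from an end of $f$ to $u_{j+1}$ and avoids the other end of $f$. It is now a maximal alternating path of non-mixed edges, because $h$ is mixed. The first operation then applies to $f$. This move followed by the first operation is the second operation.

After at most $|E(H)|$ operations, the mixed edges have pairwise edge-disjoint cycles. If $R$ meets all these cycles, move each mixed edge that is not in $R$ to an edge of $R$ on its cycle. The moves recolor disjoint sets of edge ends, so they do not interfere. Then $H-R$ has no mixed edge and is properly colored. ∎

**Proof (Theorem 4).** Apply Lemma 4 to the scheduled blocks graph. View each transmission as the set of cycles that it meets, with its utility as its cost. Each set has at most $\Gamma$ elements. Each cycle meets at least $g$ distinct transmissions, since it has at least $g$ edges and no two of them are parallel.

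Giving every transmission weight $1/g$ is therefore a fractional cover. The greedy algorithm finds a cover of cost at most $\mathcal H_\Gamma$ times that of any fractional cover [16]. By Lemma 4, discarding the transmissions of this cover leaves a feasible schedule. ∎

**Proof (Lemma 5).** For $W\subseteq V(H)$, put $\sigma(W)=S|W|-2|E(H'[W])|\ge0$. An odd set is overfull in $H'$ exactly when $\sigma(W)<S$.

The function $\sigma$ is additive over the components of $H'[U]$, and one of them is odd. That component is overfull, so by minimality $H'[U]$ is connected. If $H'[U]$ were bipartite, its smaller side would have at most $(|U|-1)/2$ vertices. It would then have at most $S(|U|-1)/2$ edges, a contradiction.

Let $K$ be a component of $T[U]$ of odd size. Let $u_jv_j$ be the tree edges leaving $K$, with $u_j\in K$ and $v_j\notin U$. Let $X_j$ be the component of $T-u_jv_j$ containing $v_j$, and put $O_j=U\cap X_j$. The sets $O_j$ partition $U\setminus K$.

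Write $e^+(\cdot,\cdot)$ and $e'(\cdot,\cdot)$ for the number of edges between two sets in $H^+$ and $H'$, and write $\overline X$ for the complement of $X$ in $V(H^+)$. The set $X_j\setminus O_j$ separates $v_j$ from $u_j$, so its cut is at least that of $X_j$. Equivalently,
$$e^+(O_j,X_j\setminus O_j)\ge e^+(O_j,\overline{X_j}).$$
Every vertex of $O_j$ has degree $S$ in $H^+$, and $U\setminus O_j\subseteq\overline{X_j}$. Hence
$$\sigma(O_j)\ \ge\ S|O_j|-2|E(H[O_j])|\ =\ e^+(O_j,\overline{O_j})\ \ge\ 2e^+(O_j,\overline{X_j})\ \ge\ 2e'(O_j,U\setminus O_j).$$
Every edge between two different parts among $K,O_1,O_2,\dots$ leaves some $O_j$. Therefore
$$\sigma(U)\ \ge\ \sigma(K)+\sum_j\big(\sigma(O_j)-2e'(O_j,U\setminus O_j)\big)\ \ge\ \sigma(K).$$
So $K$ is overfull, and $K=U$ by minimality. ∎

**Proof (Theorem 5).** The claim is trivial if $p\ge1$. Otherwise, run Algorithm BALL on the scheduled blocks graph $H$ of an optimal selection, and let $H'$ be what remains.

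*No overfull set remains.* Suppose that $U$ is a minimal overfull set of $H'$. By Lemma 5, $H'[U]$ is connected and has at least three vertices, so $U$ contains no marked vertex. Also, $U$ is a subtree of $T$. Let $u$ be its vertex of least depth, so that $U\subseteq X_u$.

Consider the first ball that meets $U$, and let $w$ be its center. The vertex $u$ is claimed by the end of its own turn, so $w$ is no deeper than $u$. The unmarked tree path from $w$ down to a vertex of $U$ therefore passes through $u$. Hence $U\subseteq X_w$, and all of $U$ lies in the set $Y$ for this ball.

All bundles between the ball and the rest of $Y$ are deleted. Since $H'[U]$ is connected, $U$ lies inside the ball. But the ball induces a bipartite graph: an edge within one of its breadth-first layers would give an odd cycle of length at most $2\rho+1=g-2$. This contradicts Lemma 5. By the Goldberg–Seymour theorem, $H'$ is $(S+1)$-edge-colorable.

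*The loss.* Fix a bundle $yz$. Step 1 deletes it with probability at most $2/g$. Step 3 can delete it in two ways.

First, a ball may stop on a coin toss while one of $y,z$ is in the ball and the other is in the rest of $Y$. At most one toss is ever made in this situation, since afterwards either one end is claimed or both ends are in the ball. This contributes probability at most $p$.

Second, a ball with $y,z\in X_w$ may complete all $\rho$ growth steps. Given the marking, at most $g-1$ vertices $w$ have $y\in X_w$. Each of their balls completes all steps with probability at most $(1-p)^\rho\le g^{-2}$.

The bundle is thus deleted with probability at most $p+3/g$. The expected fraction of utility lost satisfies the same bound, and so does the loss in some outcome. Since $p=4\ln g/(g-3)$, the theorem follows. ∎
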